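# Ideal formulations of size $n^{\Theta(\log n)}$ for conic quadratic optimization with indicators and shared variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a conic quadratic constraint with $n$ indicator variables and a fixed number $d$ of free continuous variables shared by the indicators. Linear optimization over this set takes polynomial time. We prove that, for every fixed $d\ge4$, the smallest semidefinite extended formulation of its closed convex hull has size $n^{\Theta(\log n)}$. Both bounds come from a result on binary optimization. For every fixed rank of at least three, the worst-case Sherali–Adams and Lasserre levels needed to maximize a convex quadratic over the hypercube exactly are $\Theta(\log n)$. The size lower bound also holds for three diagonal conic quadratic constraints with positive constant terms, common indicators and disjoint either-or constraints. The size lower bounds use a lifting theorem of Kothari and Lin.

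**Keywords** Indicator variables · Convex hull · Extension complexity · Sums of squares

## 1 Introduction

Let $N=\{1,\dots,n\}$, let $c\in\mathbb R^N$ be positive, and fix $d\ge1$. The subject of this paper is the set

$$X^d=\Big\{(x,y,u,z,t):\ \sqrt{\|u\|^2+\sum_{i\in N}(c_iy_i)^2}\le t,\quad y_i(1-x_i)=0,\quad z_i=x_iu\quad\forall i\in N\Big\},$$

where $x\in\{0,1\}^N$, $y\in\mathbb R_+^N$ and $u,z_i\in\mathbb R^d$. Indicator $x_i$ switches on a private variable $y_i$ and a copy $z_i$ of the shared vector $u$.

Taking $d=1$ and fixing $u=\sigma>0$ gives the set $X_\sigma$ of points $(x,y,t)$ whose convex hull was described by Gómez [10]. The linear inequalities in $(u,z,t)$ valid for $X^d$ form the cone

$$\mathcal R^d=\Big\{(\Omega,H)\in\mathbb R\times\mathbb R^{d\times(n+1)}:\ \Big\|H_0+\sum_{i\in N}x_iH_i\Big\|\le\Omega\quad\forall x\in[0,1]^N\Big\}.$$

This is the robust counterpart [4] of a second-order cone constraint of fixed dimension under box uncertainty.

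Much of the work on indicator variables starts from an efficient algorithm and turns its structure into a strong convex formulation. This has been done for diagonal conic constraints [2, 10], low-rank functions [14] and quadratics with small decision diagrams [8]; see [24] for a general framework.

For $X^d$, the efficient algorithm is the enumeration of a hyperplane arrangement, as in fixed-rank binary quadratic maximization [1]. The arrangement depends on the objective, so it does not yield a formulation. Disjunctive programming [7] uses $2^n$ pieces, and recent formulations for related sparse quadratic sets [17] are also exponential in the number of binary neighbors of the continuous variables.

Moment hierarchies solve every binary quadratic problem at level about $n/2$ [9], and approximate problems of low threshold rank at small levels [3]. We know of no published determination of the level needed for exactness at fixed rank. Exponential semidefinite lower bounds were recently obtained for other tractable problems, namely matchings [20] and certain matroids [21]. We show that $X^d$ lies strictly between the polynomial and exponential cases.

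Our contributions are the following. Here $c_0>0$ is absolute, $C_d$ depends only on $d$, and $n$ is large in terms of $d$.

1. For every $d$, we give an explicit formulation of $\operatorname{conv}(X^d)$ of size $n^{C_d\log n}$.
2. For $d\ge4$, every semidefinite formulation of $\operatorname{conv}(X^d)$ has size at least $n^{c_0d\log n}$. Both bounds also hold for $\mathcal R^d$.
3. Level $C_d\log n$ of the Sherali–Adams hierarchy maximizes exactly every convex quadratic of rank $d$ over $\{0,1\}^N$, with arbitrary real coefficients and linear part. For $d\ge3$, level $c_0d\log n$ of the Lasserre hierarchy does not.
4. Three copies of $X_\sigma$ with common indicators, subject to $x_{2i-1}+x_{2i}=1$, also require size $n^{\Omega(\log n)}$.

Section 2 gives the formulation, Section 3 proves the certificate theorem behind it, and Section 4 proves the lower bounds. Section 5 lists the remaining cases.

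**Notation** We write $\operatorname{conv}$ for the closed convex hull, $\bar x=(1,x)$, and $\alpha(T)=\sum_{i\in T}\alpha_i$. A *semidefinite formulation of size $R$* represents a set as the projection of the solutions of linear equations and one linear matrix inequality of order $R$. Several blocks count with the sum of their orders. The least size for a set $K$ is $\operatorname{xc}(K)$.

A *literal* is $x_i$ or $1-x_i$. Let $\mathcal J_k$ be the cone of functions on $\{0,1\}^N$ generated by products of at most $k$ literals. Let $\Sigma_k$ be the cone of sums of squares of polynomials of degree at most $k$. These are the Sherali–Adams [23] and Lasserre certificates of level $k$. Both cones are closed, and $\mathcal J_k\subseteq\Sigma_k$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $d$.

## 2 Study of the set $X^d$

Let $\mathcal F_d$ consist of the functions

$$F(x)=b(x)-\|h(x)\|^2,\qquad b(x)=b_0+\sum_{i\in N} b_ix_i,\quad h(x)=a_0+\sum_{i\in N}a_ix_i,\quad a_i\in\mathbb R^d,$$

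that are nonnegative on $\{0,1\}^N$.

### 2.1 Optimization over $X^d$

Write a general affine function as

$$\ell=\ell_0(x)+\Omega t-\langle H,(u,z)\rangle-\sum_{i\in N}\pi_ic_iy_i,$$

with $\ell_0$ affine, and let $\pi_i^+=\max\{\pi_i,0\}$.

**Proposition 1** *The inequality $\ell\ge0$ is valid for $X^d$ if and only if $\ell_0\ge0$ on the cube, $\Omega\ge0$, and*

$$F(x)=\Omega^2-\sum_{i\in N}(\pi_i^+)^2x_i-\|H\bar x\|^2\ \in\mathcal F_d.\tag{1}$$

*Proof* For fixed $x$, the other variables range over a cone. Hence $\ell_0$ and $\ell-\ell_0$ must be nonnegative separately. Since $\langle H,(u,z)\rangle=(H\bar x)'u$, the claim follows from the Cauchy–Schwarz inequality, which is tight at $u=H\bar x$, $c_iy_i=\pi_i^+x_i$. □

For $F=b-\|h\|^2$ and $v\in\mathbb R^d$, the function $L_v=F+\|h-v\|^2$ is affine in $x$. Define $\xi^v\in\{0,1\}^N$ by setting $\xi_i^v=1$ exactly when $b_i<2a_i'v$. Then

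$$L_v(x)=\phi(v)+\sum_{i\in N}g_i(v)\,\omega_i^v(x),\qquad g_i(v)=|b_i-2a_i'v|,\tag{2}$$

where $\phi(v)=L_v(\xi^v)$ and $\omega_i^v$ is the literal $|x_i-\xi_i^v|$.

For $v=h(x)$ we have $F(\xi^v)\le\phi(v)\le L_v(x)=F(x)$. Thus $F$ is minimized at one of the $O(n^d)$ points $\xi^v$. These can be enumerated as in [1], so optimization over $X^d$ takes polynomial time.

### 2.2 Convex hull of $X^d$

The formulation rests on the next theorem, proved in Section 3.

**Theorem 1** *For every $d$ there is $C_d$ such that $\mathcal F_d\subseteq\mathcal J_k$ whenever $n\ge2$ and $k\ge C_d\log n$.*

Take such an integer $k\ge2$. Introduce variables $\lambda_S$ for $S\subseteq N$ with $|S|\le k$, a vector $\tau\in\mathbb R^N_+$, and a symmetric $d\times d$ matrix $\Gamma$. Let $\Lambda$ have entries $\Lambda_{ij}=\lambda_{\{i,j\}\setminus\{0\}}$ for $0\le i,j\le n$. Consider the system

$$\sum_{U\subseteq T}(-1)^{|U|}\lambda_{S\cup U}\ge0\qquad\text{for disjoint }S,T\text{ with }|S|+|T|\le k,\tag{3a}$$

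$$\begin{pmatrix}\Lambda&(u,z)'\\(u,z)&\Gamma\end{pmatrix}\text{ is positive semidefinite},\qquad (c_iy_i)^2\le\tau_i\lambda_{\{i\}}\quad\forall i\in N,\tag{3b}$$

$$\lambda_\emptyset+\operatorname{tr}\Gamma+\tau(N)\le2t,\qquad x\in[0,1]^N,\qquad y\ge0.\tag{3c}$$

**Theorem 2** *The projection of (3) is $\operatorname{conv}(X^d)$. In particular, $\operatorname{xc}(\operatorname{conv}(X^d))\le n^{O(\log n)}$.*

*Proof* Given a point of $X^d$, let $s$ be the value of the square root. If $s>0$, set $\lambda_S=s\prod_{i\in S}x_i$, $\Gamma=uu'/s$ and $\tau_i=(c_iy_i)^2/s$. If $s=0$, set all of them to zero. This satisfies (3).

The projection is convex. It is closed because $0\le\lambda_S\le\lambda_\emptyset$, so all additional variables are bounded in terms of $t$.

It remains to show that (3) implies every valid inequality $\ell\ge0$. By Proposition 1 we may drop $\ell_0$. After increasing $\Omega$ arbitrarily little and scaling, we may take $\Omega=1$. Regard $\lambda$ as a linear functional on polynomials of degree at most $k$. By (3b),

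$$2\langle H,(u,z)\rangle\le\lambda(\|H\bar x\|^2)+\operatorname{tr}\Gamma,\qquad 2\pi_ic_iy_i\le(\pi_i^+)^2\lambda_{\{i\}}+\tau_i.$$

Hence $2\ell\ge\lambda(F)$ for the function $F$ in (1). Theorem 1 and (3a) give $\lambda(F)\ge0$. □

## 3 Certificates of logarithmic degree

Fix $F\in\mathcal F_d$. We may assume that $n$ is large, since $\mathcal J_n$ contains every nonnegative function. Variables with $a_i=0$ split off as a nonnegative affine term, so we assume $\alpha_i:=\|a_i\|>0$.

We write $f\succeq g$ if $f-g\in\mathcal J_{O(\log n)}$, and use three rules.

- An affine inequality that is valid on the cube holds in $\mathcal J_1$.
- Sums and averages do not increase the level. Products add levels.
- If $f$ agrees with a member of $\mathcal J_l$ on each leaf of a decision tree of depth $k$, then $f\in\mathcal J_{k+l}$.

A randomized tree is a finite distribution over decision trees. Its output probabilities, viewed as functions of $x$, are $\succeq0$ and sum to one when its depth is $O(\log n)$.

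Each $L_v$ has a certificate of level one, and $L_v(x)=F(x)$ when $v=h(x)$. The plan is therefore to estimate $h(x)$ from few coordinates of $x$, and then to cancel the estimation error exactly.

### 3.1 Geometry of the arrangement

Let $\rho_i(v)$ be the distance from $v$ to the hyperplane $\{w:2a_i'w=b_i\}$, so that $g_i(v)=2\alpha_i\rho_i(v)$. Since $F\ge0$,

$$\|h(x)-v\|^2\le L_v(x).\tag{4}$$

**Proposition 2** *Fix $v$ and $s>0$ with $s^2\ge\phi(v)$. Write $g_i=g_i(v)$, $r_i=\max\{s,\rho_i(v)\}$ and $\beta_i=\alpha_i/r_i$. For all $T\subseteq N$ and $r\ge s$:*

1. $\alpha(T)\le2d\sqrt{\phi(v)+g(T)}$;
2. $\alpha(\{i:\rho_i(v)\le r\})\le9d^2r$, *and in particular* $\beta_i\le9d^2$;
3. $\beta(T)\le C\log(2+\alpha(T)/s)$.

*Proof* If $x$ differs from $\xi^v$ only on $T$, then $h(x)$ is within $R=\sqrt{\phi(v)+g(T)}$ of $v$. Thus $\sum_{i\in T}|a_{il}|\le2R$ for each coordinate $l$, which gives part 1.

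For the set $T$ in part 2, part 1 gives $\alpha(T)^2\le4d^2(r^2+2r\alpha(T))$, and the bound follows.

By part 2, each dyadic range of values of $r_i$ contributes at most $18d^2$ to $\beta(T)$. The indices with $r_i>\alpha(T)$ contribute at most one in total. □

We also need a bound on products. Suppose $T\subseteq T'$, and $r_l\le r_i$ whenever $i\in T$ and $l\in T'\setminus T$. Since $\alpha_i\alpha_l\le\alpha_ir_i\beta_l$ when $r_l\le r_i$, we have, with $\omega=\omega^v$,

$$\sum_{\substack{i,l\in T'\\ i\in T\text{ or }l\in T}}\alpha_i\alpha_l\omega_i\omega_l\preceq2\Big(\sum_{i\in T}\alpha_ir_i\omega_i\Big)\Big(\sum_{l\in T'}\beta_l\omega_l\Big).\tag{5}$$

Put $\gamma=1/(40d^2)$.

**Proposition 3** *Let $R=\|v-w\|>0$ and $\phi(v),\phi(w)\le(\gamma R)^2$. Then the set*

$$T(v,w)=\{i:\ \xi_i^v\ne\xi_i^w,\ \ \rho_i(v)>\gamma R,\ \ \rho_i(w)>\gamma R,\ \ \alpha_i\ge\gamma R/n\}$$

*satisfies $\alpha(T(v,w))\ge R/4$.*

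*Proof* By (4), the indices with $\xi_i^v\ne\xi_i^w$ have weight at least $\|h(\xi^v)-h(\xi^w)\|\ge(1-2\gamma)R$. The other three conditions remove weight at most $18d^2\gamma R+\gamma R$. □

### 3.2 Two search procedures

The first procedure locates all near-minimizers, however widely the weights $\alpha_i$ vary. It combines two standard geometric devices: a smallest ball holding a fixed fraction of the points [15], and Yao's partition into narrow cones [25].

**Proposition 4** *There is $\mu=O(n)$ with the following property. Let $\delta>0$ and $\min F\le\delta$. Some decision tree of depth $O(\log n)$ outputs a point $v(x)\in h(\{0,1\}^N)$ with $\phi(v(x))\le2\delta$, such that $L_{v(x)}(x)\le\mu\delta$ whenever $F(x)\le\delta$.*

*Proof* The *candidates* are the points $w=h(\xi^u)$, $u\in\mathbb R^d$, with $\phi(w)\le2\delta$. There are $O(n^d)$ of them.

If $F(x)\le\delta$, take $u=h(x)$. By (4), the corresponding $w$ has $\|w-h(x)\|^2\le\delta$ and $L_w(x)\le2\delta$. Call this candidate the *witness*. We delete a candidate $w$ only when a query shows $\omega_i^w=1$ with $g_i(w)>2\delta$. Thus the witness is never deleted.

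Put $r_0=\sqrt{n\delta}$ and $\kappa=2(1+8/\gamma)^d$. Suppose $p$ candidates remain. Let $r\ge r_0$ be the least radius for which a closed ball $B(v,r)$, centered at one of them, contains at least $p/\kappa$ of them. Call a candidate *far* if its distance from $v$ exceeds $2r/\gamma$.

Partition the unit sphere into $O(1)$ parts of diameter at most $\gamma/2$, and group the far candidates by their direction from $v$. In each group take the candidate $w$ nearest to $v$, let $R=\|w-v\|$, and query one index $i\in T(v,w)$.

The ball $B(v,r)$ lies on the same side of hyperplane $i$ as $v$, at distance more than $\gamma R/2$. The whole group lies on the other side at distance more than $\gamma R/2$. Indeed, the segment from $v$ to any member passes within $\gamma R/2$ of $w$. At all these points, $g_i>(\gamma R)^2/n>2\delta$.

If some answer disagrees with $\xi^v$, delete the candidates in $B(v,r)$. Otherwise delete all far candidates, and stop with output $v$ if $r=r_0$.

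If far candidates were deleted and $r>r_0$, the survivors are covered by at most $\kappa/2$ balls of radius $\max\{r/2,r_0\}<r$ centered at survivors. By minimality of $r$, at most $p/2$ survive. Each round therefore makes $O(1)$ queries and either stops or removes a fixed fraction. If no candidate remains, output any original candidate.

When a witness exists, it ends within $2r_0/\gamma$ of the output. Hence $L_v(x)\le\delta+(\sqrt\delta+2r_0/\gamma)^2=O(n\delta)$. □

The second procedure has limited precision, but its error is controlled on every input. Its last step uses a control variate, as in variance-reduced gradient methods [16]. Here $n$ need only be an upper bound on the number of variables, so the result applies to restrictions of $F$.

**Proposition 5** *Let $\eta>0$ and $\alpha(N)\le n^{10}\sqrt\eta$. There is a randomized tree of depth $O(\log n)$ whose output $\hat v$ satisfies:*

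1. $\|\hat v-h(x)\|^2\le C(nF(x)+\eta)$ *for all $x$ and all random choices;*
2. $\mathbb E L_{\hat v}\preceq C(F+\eta)$.

*In particular, $F+\eta\succeq0$.*

*Proof* If there are no variables, output the constant $h$. Otherwise put $W=n^{10}\sqrt\eta$ and $v_0=h(0)$, and run $\lceil10\log_2n\rceil$ rounds, numbered from zero.

In round $t$, let $r=2^{-t}W$. Let $\mathcal N$ be a maximal $(\gamma r/8)$-separated subset of

$$\{w\in B(v_t,r):\phi(w)\le(\gamma r/4)^2\}.$$

It has $O(1)$ points. For each pair $w,w'\in\mathcal N$ at distance at least $r/4$, query an index $i\in T(w,w')$ drawn with probability proportional to $\alpha_i$. Discard the member of the pair whose $\xi_i$ differs from $x_i$. Let $v_{t+1}$ be a survivor, or $v_t$ if there is none. The last point is $\hat v$.

*Error of the search.* Fix $u\in B(v_0,W)$. Suppose $\|v_t-u\|\le r$ and $\phi(u)\le(\gamma r/4)^2$, and choose $w\in\mathcal N$ within $\gamma r/8$ of $u$. Every index that can be drawn for a pair containing $w$ satisfies

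$$\xi_i^u=\xi_i^w,\qquad\gamma r/8\le\rho_i(u)\le2r,\qquad\alpha_i\ge\gamma r/(4n).\tag{6}$$

For each such pair, it is drawn with probability at most $16\alpha_i/r$.

Let $M_t$ count the queries for these pairs with $\omega_i^u=1$. Set $M_t=0$ in rounds where the supposition fails. If the supposition holds and $M_t=0$, then $w$ survives and $\|v_{t+1}-u\|\le r/2$.

If the bound $\|v_t-u\|\le2^{-t}W$ is first lost in round $t$, the final error is at most $3\cdot2^{-t}W$. In that round either $M_t\ge1$ or $r^2\le C\phi(u)$. Consequently

$$\|\hat v-u\|^2\le\eta+C\phi(u)+9\sum_t4^{-t}W^2M_t.\tag{7}$$

For $u=h(x)$ we have $\phi(u)\le F(x)$. By (6), $M_t\ge1$ forces $F(x)=L_u(x)\ge r^2/(Cn)$. The same case distinction thus proves part 1.

*Certifying the error.* For fixed $u$ and fixed random choices, both sides of (7) are constant on leaves, so (7) holds with $\preceq$. Given the earlier rounds, the expectation of $r^2M_t$ is an affine function of $x$. It is at most $C\sum g_i(u)\omega_i^u$, summed over the indices with $\gamma r/8\le\rho_i(u)\le2r$. Each index occurs in $O(1)$ rounds, so $\mathbb E\|\hat v-u\|^2\preceq\eta+CL_u$.

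The affine inequality $L_v\le2L_u+2\|v-u\|^2$ now gives

$$\mathbb EL_{\hat v}\preceq C(L_u+\eta).\tag{8}$$

This extends to all $u\in\mathbb R^d$, since projecting $u$ onto $B(v_0,W)$ does not increase $L_u$.

*Replacing $L_u$ by $F$.* Given $\hat v=v$, apply Proposition 2 with $s^2=\phi(v)+\eta$. Then $Z=\beta(N)=O(\log n)$. Draw $i_1,\dots,i_K$ independently with probabilities $\beta_i/Z$, and set

$$v^+=h(\xi^v)+\frac ZK\sum_{q=1}^K\frac{a_{i_q}(x_{i_q}-\xi^v_{i_q})}{\beta_{i_q}}.$$

This is an unbiased estimate of $h(x)$. By (5) and Proposition 2, its mean squared error is

$$\frac1K\Big(Z\sum_i\alpha_ir_i\omega_i^v-\|h(x)-h(\xi^v)\|^2\Big)\preceq\frac{3Z}K\sum_i\alpha_ir_i\omega_i^v\preceq\frac{CZ}K(L_v+\eta).$$

Let $e=\mathbb E\|v^+-h\|^2$, averaged also over $\hat v$. By (8), a suitable $K=O(\log n)$ gives $e\preceq(L_u+\eta)/2$ for every $u$. Multiply by $\Pr[v^+=u]$ and sum over $u$. Since $\mathbb EL_{v^+}=F+e$, we obtain $\mathbb EL_{v^+}\preceq2F+\eta$. Averaging (8) in the same way proves part 2. □

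### 3.3 From approximate to exact certificates

Subtracting a nonnegative constant, assume $\min F=0$. For $j\ge0$ put

$$\delta_j=n^{-6j}\delta_0,\qquad s_j=n^2\sqrt{\delta_j}.$$

The *tree of stage $j$* is that of Proposition 4 for $\delta_j$. On a leaf with output $v$, define

$$I_j=\{i:g_i(v)>\mu\delta_j\},\qquad O_j=\{i\in I_j:\rho_i(v)>s_j\},\qquad U_j=\sum_{i\in I_j}\omega_i^v.$$

Let $P_j$ be $F$ with $x_i$ overwritten by $\xi_i^v$ for all $i\in O_j$. Taken leaf by leaf, $U_j$ and $P_j$ are functions on the cube, and

$$U_j(x)=0\quad\text{whenever }F(x)\le\delta_j.\tag{9}$$

Choose $\delta_0$ so large that $I_0$ is always empty. Then $P_0=F$ and $U_0=0$.

The definition of $I_j$ and Proposition 2 give

$$\phi(v)+g(N\setminus I_j)\le Cn^2\delta_j,\qquad\alpha(N\setminus I_j)\le Cn\sqrt{\delta_j},\tag{10}$$

as well as $\alpha(N\setminus O_j)\le Cs_j$ and $g(N\setminus O_j)\le Cs_j^2$. It follows that

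$$-\delta_{j+2}\preceq P_j\preceq Cn^4\delta_j.\tag{11}$$

The lower bound is Proposition 5, since $Cs_j\le n^{10}\sqrt{\delta_{j+2}}$. For the upper bound, expand $L_v-\|h-v\|^2$ in the remaining literals and sum the absolute values of the coefficients.

Write $\bar U_j=U_{j-1}+U_j$ and $\bar U_0=0$.

**Proposition 6** *For each $j\ge1$ there is a function $G_j$ with*

$$0\preceq G_j\preceq1,\qquad1-G_j\preceq C\bar U_j,\qquad P_{j-1}\succeq G_jP_j-\delta_{j+1}(1-G_j).$$

*Proof* Run the trees of stages $j-1$ and $j$, and fix their outputs $v$ and $w$. If $\xi^v$ and $\xi^w$ differ on $I_{j-1}\cap I_j$, then $\bar U_j\succeq1$, and $G_j=0$ works by (11).

Otherwise some point of the cube agrees with $\xi^v$ on $I_{j-1}$ and with $\xi^w$ on $I_j$. By (4) and (10), $\|v-w\|\le s_{j-1}/2$. For $i\in O_{j-1}$ we thus have $\xi_i^w=\xi_i^v$ and $\rho_i(w)\ge\rho_i(v)/2$. Hence $O_{j-1}\subseteq O_j$.

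Use the notation of Proposition 2 at $w$ with $s=s_j$, and write $\omega=\omega^w$. Put

$$T=O_j\setminus O_{j-1},\qquad T'=I_j\setminus O_{j-1},\qquad V=\sum_{i\in T}g_i\omega_i,\qquad Y=\sum_{l\in T'}\beta_l\omega_l.$$

Expand $P_{j-1}-P_j$ using $F=L_w-\|h-w\|^2$. The affine part contributes $V$. The squared norm contributes two kinds of terms.

- Terms pairing an index of $T$ with $h(\xi^w)-w$ or with an index outside $I_j$. By (4) and (10), they cost at most $Cn\sqrt{\delta_j}\sum_{i\in T}\alpha_i\omega_i\preceq V$.
- Terms pairing two indices of $T'$, at least one of them in $T$. By (5), they cost at most $VY$.

Therefore

$$P_{j-1}-P_j\succeq-VY.\tag{12}$$

We control $V$ and $Y$ by two separate tests. Apply Proposition 5 to $P_{j-1}$ with $\eta=\delta_{j+1}$, and let $G'=\Pr[\|\hat v-w\|\le s_j/2]$. On this event, each $i\in T$ has $\xi_i^{\hat v}=\xi_i^w$ and $g_i(\hat v)\ge g_i(w)/2$. So $V$ is at most twice the restriction of $L_{\hat v}$, and for a constant $C_1\ge1$,

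$$G'V\preceq C_1(P_{j-1}+\delta_{j+1}).\tag{13}$$

Moreover, $1-G'\preceq U_j$. To see this, fix the random choices and take a leaf that fixes no $\omega_i=1$ with $i\in I_j$. It contains a point agreeing with $\xi^w$ on $I_j$. By (4), (10) and Proposition 5(1), its output is within $Cn^{3/2}\sqrt{\delta_j}\le s_j/2$ of $w$. On every other leaf, $U_j\succeq1$.

For the second test, let $Z=\max\{1,\beta(T')\}$. This is $O(\log n)$ because $\alpha(T')\le Cs_{j-1}$. Put $K=\lceil C_1Z\rceil$ and $G''=(1-Y/Z)^K$. The identity $1-G''=(Y/Z)\sum_{q=0}^{K-1}(1-Y/Z)^q$ gives

$$C_1G''Y\preceq1-G''\preceq(K/Z)Y\preceq CU_j.\tag{14}$$

Set $G_j=G'G''$, so that $1-G_j\preceq CU_j$. By (12)–(14) and (11),

$$G_j(P_{j-1}-P_j)\succeq-(G'V)(G''Y)\succeq-(1-G_j)(P_{j-1}+\delta_{j+1}).$$

Rearranging proves the last claim. □

*Proof of Theorem 1* Let $G_0=1$ and $R_j=G_jP_j$, so that $R_0=F$. Multiply the last inequality of Proposition 6 by $G_{j-1}$ and use (11). This gives

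$$R_{j-1}\succeq R_j-e_j,\qquad e_j=Cn^4(\delta_j\bar U_{j-1}+\delta_{j+1}\bar U_j).\tag{15}$$

We now show that each $U_j$ also produces a surplus, which pays for these errors.

Fix $j\ge1$ and $i\in N$. Let $E$ indicate that, at stage $j$, we have $i\in I_j$ and $\omega_i=1$. It is computed by a tree of depth $O(\log n)$, and $F>\delta_j$ wherever $E=1$, by (9). Run this tree and the tree of stage $j-1$, and consider a leaf with $E=1$. There are two cases.

- The leaf fixes a coordinate of $O_{j-1}$ contrary to its overwritten value. Then $U_{j-1}\succeq1$ on the leaf, and $P_{j-1}\succeq-\delta_j/2$ by (11).
- Overwriting maps the leaf into itself. Then $P_{j-1}-\delta_j$ is nonnegative on the leaf. Proposition 5, applied to this restriction with $\eta=\delta_j/2$, gives $P_{j-1}\succeq\delta_j/2$ there.

Hence $EP_{j-1}\succeq\delta_jE/2-\delta_jU_{j-1}$. Multiplying by $G_{j-1}$ gives $ER_{j-1}\succeq\delta_jE/2-e_j$. By (11) and (15), we also have

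$$ER_{j+1}\preceq\delta_jE/4,\qquad(1-E)(R_{j-1}-R_{j+1})\succeq-e_j-e_{j+1}.$$

Combining the three inequalities and averaging over $i$ yields

$$R_{j-1}-R_{j+1}\succeq\frac{\delta_j}{4n}U_j-2e_j-e_{j+1}.$$

Sum over $j\ge1$ and add $R_0-R_1\succeq-e_1$. The series converge, $R_j\to0$, and all the certificates lie in one closed cone $\mathcal J_{O(\log n)}$. With $D=\sum_j\delta_jU_j$, we have $\sum_je_j\preceq Cn^{-2}D$. For large $n$, therefore,

$$2F\succeq\Big(\frac1{4n}-\frac C{n^2}\Big)D\succeq0.\qquad\square$$

## 4 Lower bounds

### 4.1 Degree of the certificates

For a binary string $x$, let $|x|$ be its number of ones. Let $\operatorname{inv}(x)$ count the pairs $i<j$ with $x_i=0$ and $x_j=1$. Then

$$|x|^2+2\operatorname{inv}(x)=\sum_j(2j-1)x_j.\tag{16}$$

Fix $d\ge3$. Let $r=4$ if $d=3$, and otherwise let $r$ be the odd member of $\{d,d+1\}$. Let $m=2^\nu$ with $\nu\ge1$. For $x=(x^1,\dots,x^r)\in(\{0,1\}^m)^r$, define

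$$f(x)=\Big(|x|-\frac{rm}2\Big)\Big(|x|-\frac{rm}2-1\Big)+2r\sum_{l=1}^r\operatorname{inv}(x^l).$$

Clearly $0\le f\le Cm^2$. By (16), $f$ is an affine function minus $\sum_{l<l'}(|x^l|-|x^{l'}|)^2$. This form has rank $r-1\le d$, so $f\in\mathcal F_d$.

**Example 1** For $d=3$ and $w_l=|x^l|$, the subtracted form is

$$(w_1+w_2-w_3-w_4)^2+(w_1-w_2+w_3-w_4)^2+(w_1-w_2-w_3+w_4)^2.$$

The function $f$ has $\Theta(m^3)$ zeros, but its values are $O(m^2)$. We show that a sum-of-squares certificate needs large third differences near most zeros, and that a low-degree polynomial of this magnitude cannot have so many. □

The obstruction resembles the one in ordered search, for which polynomial degree bounds were obtained by a different method in [6].

**Theorem 3** *There is $\varepsilon_0=\varepsilon_0(d)>0$ such that, for all large $m$, we have $f+\varepsilon_0\notin\Sigma_k$ with $k=\lfloor r\nu/240\rfloor$.*

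*Proof* Put $\kappa=\lfloor(r-1)/2\rfloor$ and $s=\lfloor r/2\rfloor+1$. Then $s\le r-1$ and $s-2\ge r/5$.

*A local obstruction.* The function $q(\zeta)=(|\zeta|-\kappa)(|\zeta|-\kappa-1)$ on $\{0,1\}^r$ is not in $\Sigma_{s-1}$. For odd $r$, this is Grigoriev's theorem [12]; see [19, Theorem 1.12].

For $r=4$, a quadratic $p$ vanishing at all points of weight one and two satisfies $p(1,1,1,1)=3p(0)$. A representation in $\Sigma_2$ would force $q(1,1,1,1)=9q(0)$, but these values are $6$ and $2$.

By closedness, choose $\varepsilon_0\in(0,1)$ with $q+\varepsilon_0\notin\Sigma_{s-1}$. Suppose that $f+\varepsilon_0=\|p\|^2$ for a vector-valued polynomial $p$ of degree at most $k$.

For $j\in\{1,\dots,m\}^r$, the *cell* $j$ is the $r$-dimensional subcube on which each $x^l$ has ones before position $j_l$ and zeros after it. Call the cell *central* if $\sum_l(j_l-1)=rm/2-\kappa$. There are $\Omega(m^{r-1})$ central cells, and $f$ restricts to $q$ on each.

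For an $s$-element set $S\subseteq\{1,\dots,r\}$, let $\partial_{j_S}p$ be the mixed difference of $p$ in the variables $x^l_{j_l}$, $l\in S$.

*A distribution on the cube.* Place each string on the leaves of a complete binary tree of height $\nu$. Independently mark each nonroot node with probability $1/32$, and give each node an independent uniform bit. A leaf takes the bit of the highest marked node on its path. If there is none, the leaf is *free* and takes its own bit. Define

$$e(j_S)=\mathbb E\big[\mathbf 1\{\text{leaf }j_l\text{ of string }l\text{ is free for all }l\in S\}\,\|\partial_{j_S}p\|^2\big].$$

Condition on the marks and on the nonfree leaves. The free leaves are then independent uniform bits. For an $s$-element set $T$ of them, Parseval's identity gives $\mathbb E\|\partial_Tp\|^2=4^s\sum_{U\supseteq T}\|\hat p(U)\|^2$. Only sets with $|U|\le k$ occur, and each has at most $2^k$ subsets. Hence

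$$\sum_{j_S}e(j_S)\le4^s2^k\,\mathbb E\|p\|^2\le C2^km^2.\tag{17}$$

*Evaluation on a cell.* Condition instead on all $r$ leaves $j_l$ being free, an event of probability $(31/32)^{r\nu}$. These leaves and the subtrees hanging off their paths form $B=r(\nu+1)$ independent blocks. For any $x$ in cell $j$, each block agrees with $x$ with probability at least $1/64$.

For each block choose an orthonormal basis of functions that contains the constant one. At a value of probability $\pi$, the squares of the basis functions sum to $1/\pi$. In the product basis, a polynomial $g$ of degree at most $k$ uses only products with at most $k$ nonconstant factors. By Cauchy–Schwarz,

$$\|g(x)\|^2\le\sum_{i\le k}\binom Bi64^i\;\mathbb E\|g\|^2\le2^{11k}(33/32)^B\,\mathbb E\|g\|^2,$$

where the expectations are conditional. Take $g=\partial_{j_S}p$ and use $33/31<2^{1/10}$. We obtain

$$\max_{x\in\text{cell }j}\|\partial_{j_S}p(x)\|^2\le C2^{11k}m^{r/10}e(j_S).\tag{18}$$

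*Averaging.* Each $j_S$ occurs in at most $m^{r-1-s}$ central cells. Sum (18) over $S$ and average over the central cells. By (17), the result is at most

$$C2^{12k}m^{r/10+2-s}\le Cm^{-r/20}.$$

On some central cell, all differences of $p$ of order $s$ therefore tend to zero as $m$ grows. So do all multilinear coefficients of order at least $s$ of the restriction of $p$ to that cell. If the supposition held for arbitrarily large $m$, dropping these coefficients would exhibit $q+\varepsilon_0$ as a limit of members of $\Sigma_{s-1}$. This contradicts the choice of $\varepsilon_0$. □

Take $m$ to be the largest power of two with $rm\le n$, and add unused variables. Together with Theorem 1, this gives the following.

**Corollary 1** *For fixed $d\ge3$ and large $n$, the least $k$ with $\mathcal F_d\subseteq\Sigma_k$ and the least $k$ with $\mathcal F_d\subseteq\mathcal J_k$ both exceed $c_0d\log n$ and are at most $C_d\log n$.*

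### 4.2 From degree to dimension

A *pseudodensity of degree $2k$* is a function $D$ on a cube with $\mathbb ED=1$ and $\mathbb E[Dg]\ge0$ for all $g\in\Sigma_k$. Expectations are now uniform. The noise operator $T_\rho$ multiplies Fourier coefficients of order $i$ by $\rho^i$.

For $f$ on $\{0,1\}^M$, the *pattern matrix* has entries $f(x_S)$, indexed by $M$-element sets $S\subseteq N$ and points $x\in\{0,1\}^N$. Its *psd rank* is the least order of positive semidefinite matrices $A_S,B_x$ with $f(x_S)=\operatorname{tr}(A_SB_x)$.

**Proposition 7 (Kothari and Lin [18, Theorem 1.10])** *Let $f:\{0,1\}^M\to[0,1]$, $2k\le M\le n/2$, $\varepsilon\in(0,1]$ and $\rho\in(0,1)$. Suppose a pseudodensity $D$ of degree $2k$ has $\mathbb E[D\,T_\rho f]<-\varepsilon$. For every integer $2\le p\le\lceil k/2\rceil$, the pattern matrix has psd rank at least*

$$\Big(\frac{2kn\log(1/\rho)}{C'Mp\log^2p}\Big)^{p/2}\frac{\varepsilon}{2\|D\|_\infty\sqrt{\mathbb Ef}},$$

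*where $C'$ is absolute.*

**Proposition 8** *Fix $d\ge3$ and let $n$ be large. If every member of $\mathcal F_d$ is a sum of squares of functions from a linear space $\mathcal V$, then $\dim\mathcal V\ge n^{c_1d\log n}$, with $c_1>0$ absolute.*

*Proof* Let $m$ be the largest power of two with $m^{38}\le n$, and take $f$ and $k$ from Theorem 3. Separation gives a pseudodensity $D$ of degree $2k$ with $\mathbb E[Df]<-\varepsilon_0$. Delete its Fourier coefficients of order above $2k$.

The remaining coefficients have absolute value at most one. Indeed, for characters $\chi$ and a partition of $U$ into sets of size at most $k$, we have $1\pm\chi_U=(\chi_{U_1}\pm\chi_{U_2})^2/2$. Hence $\|D\|_\infty\le(rm+1)^{2k}$.

The quadratic $f$ has $O(m^2)$ Fourier coefficients, each of size $O(m^2)$. For $\rho=1-m^{-5}$ we therefore have $\mathbb E[D\,T_\rho f]<-\varepsilon_0/2$. Apply Proposition 7 to $f/\max f$, with $\varepsilon=m^{-3}$ and $p=\lceil k/2\rceil$. For large $m$, the psd rank is at least

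$$(n/m^7)^{k/4}m^{-3k}\ge n^{k/8}.$$

Every row of the pattern matrix belongs to $\mathcal F_d$. The Gram matrices of the rows in a basis of $\mathcal V$ give a psd factorization of order $\dim\mathcal V$. Since $r\ge d$, the claim follows. □

**Remark 1** The preprint [18] is used only for the rate. Theorem 3 and the earlier lifting theorem of Lee, Raghavendra and Steurer [19, Theorem 1.8] already make $\dim\mathcal V$, and hence all the sizes below, superpolynomial.

### 4.3 Size of the formulations

A formulation may depend on the continuous variables in a complicated way. We remove this dependence by magnifying a neighborhood of a generic point. Passing from a formulation to a space of functions is standard [11, 19], and the local analysis follows an idea of Scheiderer [22].

Suppose a nonempty convex set $K$ has a formulation of size $R$. Restrict it to the affine hull of its feasible set, and compress the matrix to its range at a relative interior point. It is then strictly feasible. Append a diagonal entry one, and call the resulting affine matrix map $M$. By conic duality,

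$$\text{an affine function }\ell\text{ is nonnegative on }K\iff\ell=\langle B,M\rangle\text{ for some positive semidefinite }B,\tag{19}$$

where the identity holds on that affine hull. In particular, the cone of valid inequalities has a formulation of size $R+1$.

**Proposition 9** *Let $\operatorname{xc}(K)\le R$, let $\Theta\subseteq\mathbb R^e$ be nonempty, open and semialgebraic, and let $P:\{0,1\}^N\times\Theta\to K$ be semialgebraic. There are $\theta_0\in\Theta$ and a space $\mathcal V$ of functions on the cube, of dimension at most $(R+1)^2(e+1)(n+1)$, with the following property.*

*Suppose that the affine functions $\ell_\varepsilon$ are nonnegative on $K$ and have bounded coefficients, that $g:\{0,1\}^N\to\mathbb R^e$ is affine, and that*

$$\varepsilon^{-2}\ell_\varepsilon\big(P(x,\theta_0+\varepsilon g(x))\big)\to F(x)\quad\text{for every }x\text{ as }\varepsilon\downarrow0.$$

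*Then $F$ is a sum of squares of functions in $\mathcal V$.*

*Proof* Choose a feasible preimage of $P(x,\theta)$ semialgebraically. Let $\mathcal W$ be spanned by the entries of $M^{1/2}$ at this preimage, as functions of $(x,\theta)$. Semialgebraic functions are differentiable on a dense open set [5], so all members of $\mathcal W$ are differentiable at some $\theta_0$, for every $x$.

Let $\mathcal V$ be spanned by their values and first partial derivatives at $\theta_0$, each multiplied by $1,x_1,\dots,x_n$.

By (19), $\ell_\varepsilon\circ P$ is a sum of at most $(R+1)^2$ squares of functions $\varphi_\varepsilon\in\mathcal W$. These are pointwise bounded as $\varepsilon\downarrow0$, hence bounded in the finite-dimensional space $\mathcal W$. Consequently

$$\varepsilon^{-1}\varphi_\varepsilon(x,\theta_0+\varepsilon g(x))=\varepsilon^{-1}\varphi_\varepsilon(x,\theta_0)+\nabla_\theta\varphi_\varepsilon(x,\theta_0)'g(x)+o(1).$$

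The left side is bounded, and the first two terms on the right belong to $\mathcal V$. Thus $F$ is a limit of sums of squares from $\mathcal V$, and these form a closed cone. □

For $\sigma>0$, let $Y_\sigma$ be the set of points $(x,y^1,y^2,y^3,t_1,t_2,t_3)$ with $2n$ indicators such that

$$(x,y^l,t_l)\in X_\sigma\quad(l=1,2,3),\qquad x_{2i-1}+x_{2i}=1\quad(i\in N).$$

This set is also tractable. Eliminating the continuous variables as in [10, Proposition 2] leaves a concave function of four linear forms in the $n$ binary choices. It therefore suffices to compare the $O(n^3)$ vertices of a zonotope.

**Theorem 4** *There is an absolute $c_0>0$ such that the following hold.*

1. *For fixed $d\ge4$ and large $n$, both $\operatorname{xc}(\operatorname{conv}(X^d))$ and $\operatorname{xc}(\mathcal R^d)$ lie between $n^{c_0d\log n}$ and $n^{C_d\log n}$.*
2. *For $\sigma>0$ and large $n$, $\operatorname{xc}(\operatorname{conv}(Y_\sigma))\ge n^{c_0\log n}$.*

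*Proof* **Part 1.** By Proposition 1 and (19), $\operatorname{xc}(\mathcal R^d)\le\operatorname{xc}(\operatorname{conv}(X^d))+1$. Theorem 2 therefore gives both upper bounds. By (19) again, it suffices to prove the lower bound for

$$K=\{(t,B):\Omega t\ge\langle H,B\rangle\text{ for all }(\Omega,H)\in\mathcal R^d\}.$$

Apply Proposition 9 with $\Theta=\mathbb R^d\setminus\{0\}$ and $P(x,u)=(\|u\|,u\bar x')$. Put $w=\theta_0/\|\theta_0\|$. Any $F\in\mathcal F_{d-1}$ can be written as $b-\|h\|^2$ with $h$ taking values in $w^\perp$. Define $H_\varepsilon$ by

$$H_\varepsilon\bar x=\big(1-\tfrac12\varepsilon^2b(x)-\varepsilon^3\big)w+\varepsilon h(x).$$

On the cube, $\|H_\varepsilon\bar x\|^2=1-\varepsilon^2F(x)-2\varepsilon^3+O(\varepsilon^4)\le1$ for small $\varepsilon$. Here and below, the constants in Taylor remainders may depend on all the fixed data. Hence $\ell_\varepsilon=t-\langle H_\varepsilon,B\rangle$ is nonnegative on $K$.

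At $u=\theta_0+\varepsilon\|\theta_0\|h(x)$, its value is $\tfrac12\varepsilon^2\|\theta_0\|F(x)+O(\varepsilon^3)$. Thus every member of $\mathcal F_{d-1}$ is a sum of squares from one space $\mathcal V$. Proposition 8 gives the bound.

**Part 2.** Scale so that $c=1$. Let $x\in\{0,1\}^N$ now record the choice in each pair, and let $\theta_i^l=y^l_{2i-1}+y^l_{2i}$. On $Y_\sigma$, the quantities $x_i$, $\theta_i^l$ and $x_i\theta_i^l$ are linear functions of the original variables.

Apply Proposition 9 on the positive orthant of $\mathbb R^{3n}$, with $t_l=\psi(\theta^l)=\sqrt{\sigma^2+\|\theta^l\|^2}$. Write a given member of $\mathcal F_3$ as $F=b-\sum_{l=1}^3(A_l'x)^2$. Put $\psi_l=\psi(\theta_0^l)$ and $\kappa_l=\sigma\sqrt{8\psi_l}$, and define

$$\pi_i^l(x)=\psi_l^{-1}\sqrt{(\theta^l_{0i})^2+\varepsilon\kappa_lA_{li}x_i}.$$

This is affine in the binary variable $x_i$. For small $\varepsilon$,

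$$\min_{\theta}\{\psi(\theta)-\pi^l(x)'\theta\}=\sigma\sqrt{1-\|\pi^l(x)\|^2}=\frac\sigma{\psi_l}\sqrt{\sigma^2-\varepsilon\kappa_lA_l'x}.$$

The right side equals $\lambda_{l,\varepsilon}(x)-\varepsilon^2(A_l'x)^2+O(\varepsilon^3)$, with $\lambda_{l,\varepsilon}$ affine. Hence, for small $\varepsilon$,

$$\ell_\varepsilon=\sum_{l=1}^3\big(t_l-\pi^l(x)'\theta^l-\lambda_{l,\varepsilon}(x)\big)+\varepsilon^2b(x)+\varepsilon^{5/2}$$

is an affine function of the original variables that is nonnegative on $Y_\sigma$.

The minimizers $\sigma\pi^l/\sqrt{1-\|\pi^l\|^2}$ are smooth functions of $\varepsilon x$. Together they equal $\theta_0+\varepsilon g(x)+O(\varepsilon^2)$, with $g$ linear. By stationarity, dropping the last term changes the value of $\ell_\varepsilon$ by $O(\varepsilon^4)$. Its value at $\theta_0+\varepsilon g(x)$ is therefore $\varepsilon^2F(x)+o(\varepsilon^2)$. Propositions 9 and 8 complete the proof. □

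## 5 Conclusions

With any fixed number $d\ge4$ of free shared variables, the ideal formulation of $X^d$ has size $n^{\Theta(\log n)}$, although optimization takes polynomial time. Formulation (3) attains this size with a single matrix inequality of order $n+d+1$, together with $n$ rotated cones and linear inequalities. For binary convex quadratic maximization of fixed rank at least three, the Lasserre hierarchy improves on Sherali–Adams by at most a constant factor, depending on the rank, in the worst-case level.

Some cases remain open. In rank one, complementing variables makes the function submodular, and level two suffices by roof duality [13]. We do not know whether a bounded level suffices in rank two. Our lower bound on the level is linear in $d$, whereas the constant in our upper bound is at least exponential in $d$. For $Y_\sigma$ we have proved only the lower bound.
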